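\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\dtv}{d_{\mathit{tv}}}
\newcommand{\dpb}{d_{\mathit{pb}}}
\newcommand{\TVone}{\mathrm{TV}{=}1}
\newcommand{\PBone}{\mathrm{PB}{=}1}
\newcommand{\TVpos}{\mathrm{TV}{>}0}
\newcommand{\PBpos}{\mathrm{PB}{>}0}

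\title{Distinguishing Labelled Markov Decision Processes\\ in Polynomial Time with Fully Mixed Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kiefer and Tang showed how to compute, in polynomial time, memoryless strategies that make two labelled Markov decision processes (MDPs) inequivalent. We strengthen this from inequivalence to total variation distance one, for memoryless strategies that are fully mixed or, more generally, have a prescribed support. A deterministic polynomial-time algorithm computes a single fully mixed strategy that achieves distance one for every pair of initial distributions for which some fully mixed strategy does. It is optimal in the same sense for probabilistic bisimilarity distance one. It also makes two states trace inequivalent, or not bisimilar, whenever any memoryless strategy does. Thus the known {\sf NP}-hardness of making the distance one is due entirely to the choice of the support. The algorithm extends to interval Markov chains with a fixed graph.
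\end{abstract}

\section{Introduction}\label{sec:intro}

Given two probabilistic systems and one run, can an observer tell which system produced the run? For labelled Markov chains (LMCs), the answer is governed by the total variation distance between the two trace distributions. A positive distance means that the chains are inequivalent, although a run may reveal very little. Distance one means that the run almost surely identifies its source, so that no anonymity is left. Both properties are decidable in polynomial time \cite{Sch61,Tze92,CK14}, and distance one is exactly the condition under which a monitor can identify the source with arbitrarily small error \cite{KS16}.

In a labelled Markov decision process (MDP), the transition probabilities depend on a strategy. Kiefer and Tang \cite{KT20} studied, among others, the following problems.
\begin{itemize}
\item $\TVpos$ and $\PBpos$: can a memoryless strategy make two initial distributions trace inequivalent, respectively two states not probabilistic bisimilar?
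\item $\TVone$ and $\PBone$: can a memoryless strategy make the total variation distance, respectively the probabilistic bisimilarity distance, equal to one?
\end{itemize}
Their main results are polynomial-time algorithms that solve $\TVpos$ and $\PBpos$ and compute witnesses. The first algorithm builds on \cite{FKS20} and returns a deterministic strategy. They also proved that $\PBone$ is {\sf NP}-complete, and that $\TVone$ is {\sf NP}-hard and in $\exists\R$.

Later work treats bisimilarity under general strategies \cite{KT22} and the minimisation of the bisimilarity distance \cite{KT24}. Fatmi, Kiefer, Main and Parker \cite{FKMP26} study equivalence in LMCs with a known graph and unknown probabilities, and they reduce the complement of $\TVpos$ to LMC equivalence in logarithmic space. These works do not give an efficient way to make the total variation distance one.

A memoryless strategy makes two choices: which actions to use (its \emph{support}), and with which probabilities. The {\sf NP}-hardness proof in \cite{KT20} exploits the first choice, while the real quantifiers in the upper bound account for the second. We show that the second choice can be made in deterministic polynomial time. By deleting the unused actions, it suffices to consider \emph{fully mixed} strategies, which give every available action positive probability. They model a scheduler that may bias its choices but may not starve any of them.

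Our main result, Theorem~\ref{thm:main}, computes one fully mixed strategy $\beta$ that serves all four problems. It witnesses $\TVpos$ and $\PBpos$ whenever any memoryless strategy does. It achieves distance one, simultaneously for all pairs, whenever any fully mixed strategy does. The last restriction cannot be removed unless ${\sf P}={\sf NP}$. Table~\ref{tab:results} lists the consequences for the total variation distance, which is where the new difficulty lies.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Problem & Kiefer and Tang \cite{KT20} & This paper\\
\hline\hline
$\TVone$, fully mixed or prescribed support & -- & in {\sf P}\\
$\TVone$, interval chains with a fixed graph & -- & in {\sf P}\\
$\TVone$, graph independent of the strategy & in $\exists\R$ & in {\sf P}\\
$\TVone$ & {\sf NP}-hard, in $\exists\R$ & {\sf NP}-complete\\
\hline
\end{tabular}
\caption{Consequences of the main theorem. See Corollaries~\ref{cor:mdp} and~\ref{cor:imc} for the precise statements. The polynomial-time algorithms also return witnesses.}
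\label{tab:results}
\end{table}

Inequivalence is witnessed by a short word. Distance one is a property of the long run, and a choice that affects the probabilities of short words, and is made infinitely often, may still be invisible in the long run (Example~\ref{ex:rigid}). Our proof rests on a dichotomy for bottom strongly connected components. If the stationary trace distribution of a component does not depend on the strategy, then neither do the null sets of the trace distributions of its states. If it does depend on the strategy, then under $\beta$ two of its states have distance one unless they can reach a common state along the same word. We show that at $\beta$ the two cases can be told apart by first derivatives.

The algorithm is a local search that changes one coordinate at a time, in the manner of Geelen's algorithm for matrix completion \cite{Gee99}. It is given in Section~\ref{sec:search}. Section~\ref{sec:ineq} treats inequivalence, Section~\ref{sec:rigid} establishes the dichotomy, and Section~\ref{sec:one} proves the main theorem. Section~\ref{sec:concl} concludes. Two proofs are given in the appendix.

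\section{Preliminaries}\label{sec:prelim}

Vectors are rows unless printed in boldface. We write $\one$ for the all-ones column, $\cc_s$ for the $s$th unit column, and $\delta_s$ for the Dirac distribution on $s$.

An \emph{LMC} has a finite set $S$ of states, a finite set $L$ of labels, a stochastic matrix $\tau$, and a labelling $\ell:S\to L$. Let $M(a)(s,t)=\tau(s,t)$ if $\ell(s)=a$, and $M(a)(s,t)=0$ otherwise. Put $M(a_1\cdots a_k)=M(a_1)\cdots M(a_k)$ and $\Run(w)=wL^\omega$. Each $\eta\in\R^S$ defines a signed measure on $L^\omega$ by $\PP_\eta(\Run(w))=\eta M(w)\one$. We identify a state with its Dirac distribution. Two subdistributions $\mu,\nu$ are \emph{trace equivalent} if $\PP_\mu=\PP_\nu$. The \emph{total variation distance} of two distributions is
\[
\dtv(\mu,\nu)=\sup_E|\PP_\mu(E)-\PP_\nu(E)|.
\]
It equals one if and only if the two measures are mutually singular. We write $\ll$ for absolute continuity, and $w\cdot\lambda$ for the image of a measure $\lambda$ under prefixing with $w$.

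A \emph{bisimulation} is an equivalence on $S$ under which related states have the same label and the same probability of moving into each class. The largest one is \emph{bisimilarity} $\sim$, which partition refinement computes in polynomial time. About the \emph{probabilistic bisimilarity distance} $\dpb$ we need only part~(c) of the following proposition.

\begin{proposition}\label{prop:known}\leavevmode
\begin{enumerate}
\item[(a)] \cite{Sch61,Tze92} For $k\times k$ matrices $A(a)$, $a\in L$, and a column $\mathbf v$, the span of all $A(w)\mathbf v$ is spanned by those with $|w|<k$. For rational input, a basis is computable in polynomial time.
\item[(b)] \cite[Proposition~17 and Section~7]{CK14} In an LMC, $\dtv(\mu,\nu)<1$ if and only if there are a word $w$ and nonzero trace equivalent subdistributions $\mu_1\le\mu M(w)$ and $\mu_2\le\nu M(w)$. This is decidable in polynomial time.
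\item[(c)] \cite{TvB18} In an LMC, $\dpb(s,t)<1$ if and only if there are paths $s=s_0,\dots,s_k$ and $t=t_0,\dots,t_k$ of positive probability with $\ell(s_j)=\ell(t_j)$ for all $j$ and $s_k\sim t_k$.
\end{enumerate}
\end{proposition}

An \emph{MDP} $\D=\langle S,\A,L,\varphi,\ell\rangle$ gives each state $s$ a nonempty set $\A(s)\subseteq\A$ of actions and each $\m\in\A(s)$ a successor distribution $\varphi(s,\m)$. Input probabilities are rationals in binary. A \emph{memoryless strategy} $\alpha$ chooses a distribution $\alpha(s)$ on each $\A(s)$. It induces the LMC with rows $\sum_\m\alpha(s)(\m)\varphi(s,\m)$. All strategies in this paper are memoryless. Two MDPs are compared by forming their disjoint union, so we fix one MDP $\D$ with $n=|S|$ states, and two initial distributions $\mu_0,\nu_0$.

\paragraph{Coordinates.}
Choose a default action $\m_q$ in each state $q$, and let $I=\{(q,\m):\m\in\A(q)\setminus\{\m_q\}\}$. For $i=(q,\m)$ put $q_i=q$ and $d_i=\varphi(q,\m)-\varphi(q,\m_q)$, so that $d_i\one=0$. For $x\in\R^I$ let $\tau_x$ be the matrix with rows
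\[
\tau_x(q)=\varphi(q,\m_q)+\sum_{i:\,q_i=q}x_id_i .
\]
We identify a strategy with the vector $x$ of its probabilities of non-default actions. We write $M_x$, $\PP^x$, $\dtv^x$ and $\sim_x$ for the objects defined by $\tau_x$.

The \emph{graph} of $\D$ has an edge $(s,t)$ if $\varphi(s,\m)(t)>0$ for some $\m$. Define
\[
\X=\{x\in\R^I:\tau_x(s,t)>0\text{ for every edge }(s,t)\}.
\]
This set is open and convex, and it contains all fully mixed strategies. Every $x\in\X$ defines an LMC with exactly this graph. Hence the support of $\mu M_x(w)$ is the same for all $x\in\X$, and we denote it by $\post(\mu,w)$. States $s,t$ \emph{merge} if $\post(s,w)\cap\post(t,w)\ne\emptyset$ for some $w\in L^*$. The \emph{$i$-line} through $x\in\X$ consists of the points of $\X$ that agree with $x$ outside coordinate $i$. A \emph{line} always means such a set.

\paragraph{Components.}
By a \emph{component} we mean a bottom strongly connected component $C$ of the graph. Put $I_C=\{i:q_i\in C\}$. For $x\in\X$ let $\pi^x_C$ be the stationary distribution on $C$, and let
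\[
\rho^x_C=\PP^x_{\pi^x_C}
\]
be the \emph{stationary trace distribution}. It depends only on the coordinates in $I_C$. The probabilities $\rho_C^x(\Run(w))$ are rational functions of $x$ without poles in $\X$. We write $\partial_i\rho^x_C$ for the family, indexed by $w$, of their derivatives with respect to $x_i$.

\begin{lemma}\label{lem:ergodic}
Let $C,C'$ be components and $x,y\in\X$. For $s\in C$ we have $\PP^x_s\le\rho^x_C/\pi^x_C(s)$. The measures $\rho^x_C$ and $\rho^y_{C'}$ are either equal or mutually singular.
\end{lemma}
\begin{proof}
The first claim follows from $\rho^x_C=\sum_s\pi^x_C(s)\PP^x_s$. By the ergodic theorem for irreducible chains, every word $w$ occurs with limiting frequency $\rho^x_C(\Run(w))$ in $\rho^x_C$-almost every trace, and likewise for $\rho^y_{C'}$. This gives the second claim.
\end{proof}

\paragraph{Series.}
A \emph{series} is a function $f:L^*\to\R$. Series form a noncommutative ring under $(fg)(w)=\sum_{uv=w}f(u)g(v)$. We use the following standard facts \cite{BR11}. The ring has no zero divisors, and $f$ is invertible if its \emph{constant term} $f(\varepsilon)$ is nonzero. A series is \emph{rational} if it has the form $w\mapsto\eta A(w)\mathbf v$ for some square matrices $A(a)$. Rational series are closed under linear combinations, products, inverses (where they exist), and the quotients $(u^{-1}f)(w)=f(uw)$.

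\section{Saturated Strategies}\label{sec:search}

This section presents the algorithm. It tries to satisfy as many as possible of a short list of conditions.

For $U\subseteq S$ let $H_U(x)$ be the matrix with entries $\delta_sM_x(w)\one$, where $s\in U$ and $|w|<n$. Let $\Delta$ consist of the vectors $\mu_0-\nu_0$, $\delta_s-\delta_t$ for $s,t\in S$, and $d_i$ for $i\in I$. The \emph{tests} are the following properties of a point $x\in\X$:
\begin{enumerate}
\item[(T1)] $\PP^x_\eta\ne0$, one test for each $\eta\in\Delta$;
\item[(T2)] $s\not\sim_xt$, one for each pair of states;
\item[(T3)] $\rho^x_C\ne\rho^x_{C'}$, one for each pair of distinct components;
\item[(T4)] $\partial_i\rho^x_C\ne0$, one for each component $C$ and $i\in I_C$;
\item[(T5)] $\operatorname{rank}H_C(x)\ge k$, one for each component $C$ and $1\le k\le|C|$.
\end{enumerate}
The number of tests is $K=O(n^2+|I|)$. The next lemma is proved in Appendix~\ref{app:tests}, mostly by counting degrees.

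\begin{lemma}\label{lem:tests}\leavevmode
\begin{enumerate}
\item[(a)] Each test can be evaluated at a rational point of $\X$ in polynomial time.
\item[(b)] On any line, each test fails either everywhere or at no more than $3n^2$ points.
\item[(c)] For each line there is an equivalence $\approx$ that is a bisimulation at every point of the line and equals $\sim_x$ at all but at most $n^2$ of its points.
\end{enumerate}
\end{lemma}

Call $x\in\X$ \emph{saturated} if every test that fails at $x$ fails everywhere on every line through $x$. Put $g=3n^2K+1$ and
\[
\Gamma=\Big\{\frac{j}{g|\A|}:1\le j\le g\Big\}.
\]
Every point of $\Gamma^I$ is a fully mixed strategy, since each default action retains probability at least $1/|\A|$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Algorithm 1.} Start with any $x\in\Gamma^I$. While replacing one coordinate of $x$ by an element of $\Gamma$ increases the number of tests that hold, make such a replacement. Return $x$.}}
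\end{center}

\begin{proposition}\label{prop:search}
Algorithm 1 runs in polynomial time and returns a saturated fully mixed strategy.
\end{proposition}
\begin{proof}
There are at most $K$ replacements, and each round evaluates the tests at no more than $g|I|$ points. Suppose that a test fails at the output $x$ but holds somewhere on the $i$-line through $x$. Consider this test together with those that hold at $x$. By Lemma~\ref{lem:tests}(b), at most $3n^2K<g$ points of the line fail any of them. So they all hold at some point of $\Gamma^I$ on the line, and the algorithm would not have stopped.
\end{proof}

From now on, $\beta$ denotes the output of Algorithm 1.

\section{Trace and Bisimulation Inequivalence}\label{sec:ineq}

Here we show that $\beta$ solves both inequivalence problems, and we introduce the expansion on which the later sections depend.

Let $N_x=\sum_wM_x(w)\,w=(\Id-\sum_aM_x(a)\,a)^{-1}$, a matrix of series, and let $N=N_\beta$. For $i,j\in I$ define a row of series and two series by
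\[
r_i=\ell(q_i)\,d_iN,\qquad G_i=r_i\one,\qquad T_{ij}=r_i\cc_{q_j},
\]
where the letter $\ell(q_i)$ multiplies on the left. All their constant terms are zero. For $x=\beta+h$, the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ gives
\begin{equation}\label{eq:resolvent}
N_x=N+\sum_ih_i\,N_x\cc_{q_i}\,r_i .
\end{equation}
By iteration, for every $\eta\in\R^S$,
\begin{equation}\label{eq:expansion}
\eta N_x\one=\eta N\one+\sum_{k\ge1}\ \sum_{i_1,\dots,i_k}h_{i_1}\cdots h_{i_k}\,(\eta N\cc_{q_{i_1}})\,T_{i_1i_2}\cdots T_{i_{k-1}i_k}G_{i_k}.
\end{equation}
Only terms with $k\le|w|$ contribute to the coefficient of a word $w$. Call $i$ \emph{active} if $G_i\ne0$.

\begin{lemma}\label{lem:active}\leavevmode
\begin{enumerate}
\item[(a)] If $\eta\in\Delta$ and $\eta N\one=0$, then $\eta N\cc_{q_j}=0$ for every active $j$.
\item[(b)] If $T_{i_1i_2}\cdots T_{i_{k-1}i_k}G_{i_k}\ne0$, then $i_1,\dots,i_k$ are all active.
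\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the test (T1) for $\eta$ fails at $\beta$, and hence on the $j$-line through $\beta$. So the coefficient $(\eta N\cc_{q_j})G_j$ of $h_j$ in \eqref{eq:expansion} is zero, and we can cancel $G_j$. Taking $\eta=d_i$ shows that $T_{ij}=0$ whenever $i$ is inactive and $j$ is active. Part (b) follows by going through the product from right to left.
\end{proof}

\begin{proposition}\label{prop:ineq}
Let $x$ be any strategy or any point of $\X$. If $\eta\in\Delta$ and $\PP^\beta_\eta=0$, then $\PP^x_\eta=0$. Moreover, ${\sim_\beta}\subseteq{\sim_x}$.
\end{proposition}
\begin{proof}
If $\PP_\eta^\beta=0$, then every term of \eqref{eq:expansion} vanishes by Lemma~\ref{lem:active}.

For the second claim, take a line through $\beta$ and its equivalence $\approx$ from Lemma~\ref{lem:tests}(c). Saturation for (T2) gives ${\sim_\beta}\subseteq{\approx}$. Since $\approx$ is a bisimulation at $\beta$, the two relations are equal. So, for $s\sim_\beta t$ and a class $E$ of $\sim_\beta$, the affine function $y\mapsto\sum_{u\in E}(\tau_y(s,u)-\tau_y(t,u))$ vanishes at $\beta$ and on every line through $\beta$. It therefore vanishes on $\R^I$, and $\sim_\beta$ is a bisimulation at $x$.
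\end{proof}

\section{Rigid and Non-Rigid Components}\label{sec:rigid}

We turn to the long run. Call a component $C$ \emph{rigid} if $\rho^x_C$ is the same for all $x\in\X$. One might expect that a component with an active coordinate cannot be rigid, so that an algorithm for $\TVpos$ would recognise rigidity. This is false.

\begin{example}\label{ex:rigid}
Take states $q,r$ with label $a$ and states $u,v$ with label $b$. State $q$ has two actions, with distributions $\frac12\delta_q+\frac12\delta_u$ and $\delta_v$. The other transitions are
\[
u\mapsto\tfrac12\delta_q+\tfrac12\delta_u,\qquad
v\mapsto\tfrac14\delta_q+\tfrac14\delta_r+\tfrac12\delta_v,\qquad
r\mapsto\tfrac12\delta_q+\tfrac12\delta_r .
\]
If the second action has probability $p\in(0,1)$, then $\PP_q(\Run(ab))=(1+p)/2$, which depends on $p$. But the vector $\pi=\delta_q+(1-p)\delta_u+2p\delta_v+p\delta_r$ satisfies $\pi M(a)=\pi M(b)=\pi/2$. So for every $p$ the stationary trace distribution is that of a fair coin. Compare $q$ with a source that emits $a$ followed by fair coin tosses. Every fully mixed strategy makes the two inequivalent. By Lemma~\ref{lem:ergodic}, none makes their distance one.
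\end{example}

At a saturated point, however, rigidity can be read off from first derivatives.

\begin{proposition}\label{prop:recognise}
Let $C$ be a component.
\begin{enumerate}
\item[(a)] If $i\in I_C$ and $\partial_i\rho^\beta_C\ne0$, then $i$ is active.
\item[(b)] If $\partial_i\rho^\beta_C=0$ for all $i\in I_C$, then $C$ is rigid.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:recognise}. For (b), saturation implies that the Taylor coefficients of $h_i$, $h_ih_j$ and $h_i^2h_j$ in $\rho_C^{\beta+h}$ vanish. We deduce that, at a state with an active coordinate, the conditional distribution of the \emph{past} labels does not change to first order. This forces all higher Taylor coefficients to vanish.

The next proposition shows that in a rigid component the strategy has no influence on singularity. The first half of its proof adapts the familiar argument for the law of pure types of self-similar measures; see \cite{MS98,PSS00}.

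\begin{proposition}\label{prop:rigid}
Let $C$ be rigid and $s\in C$. The measures $\PP^x_s$, for $x\in\X$, all have the same null sets.
\end{proposition}
\begin{proof}
Let $x,y\in\X$. We first show that $\PP^x_s$ and $\PP^y_s$ are either mutually singular or have the same null sets. For $u\in C$ let $\lambda_u$ be the absolutely continuous part of $\PP^y_u$ with respect to $\PP^x_u$. Put
\[
\lambda'_u=\sum_v\tau_y(u,v)\,\big(\ell(u)\cdot\lambda_v\big).
\]
Then $\lambda'_u\le\PP^y_u$. Also $\lambda'_u\ll\PP^x_u$, because $\tau_x$ and $\tau_y$ have the same graph. Hence $\lambda'_u\le\lambda_u$.

The column $\mathbf k$ of total masses of the $\lambda_u$ thus satisfies $\tau_y\mathbf k\le\mathbf k$ on $C$. By irreducibility, all its entries equal its minimum $\kappa$, and so $\lambda'_u=\lambda_u$. Iterating this equality gives $\lambda_u(\Run(w))=\kappa\,\delta_uM_y(w)\one$, that is, $\lambda_u=\kappa\PP^y_u$. If $\kappa=0$, then $\PP^x_s$ and $\PP^y_s$ are mutually singular. Otherwise $\PP^y_s\ll\PP^x_s$, and exchanging $x$ and $y$ gives the converse.

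Now let $J$ be the closed segment from $x$ to $y$. Partition $J$ into classes according to the null sets of $\PP^z_s$. Let $\rho$ be the common stationary trace distribution, and let $c=\max_{z\in J}1/\pi^z_C(s)$. By Lemma~\ref{lem:ergodic}, $\PP^z_s\le c\rho$ for all $z\in J$. Measures from different classes are mutually singular, so they are carried by disjoint events of $\rho$-measure at least $1/c$. Hence there are finitely many classes.

Each class is closed. Indeed, suppose that points $z_k$ of one class converge to a point $z$ of another. There is an event $E$ with $\PP^z_s(E)=0$ and $\PP^{z_k}_s(E)=1$ for all $k$. Then $\PP^{z_k}_s\le c\rho(\,\cdot\cap E)$. By continuity, $\PP^z_s$ satisfies this inequality on cylinders, and hence on all events. So $\PP^z_s$ also vanishes on the complement of $E$, which is impossible.

As $J$ is connected, there is only one class.
\end{proof}

In a non-rigid component, $\beta$ separates all the pairs that the graph allows it to separate.

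\begin{proposition}\label{prop:nonrigid}
Let $C$ be a non-rigid component. If $s,t\in C$ do not merge, then $\dtv^\beta(s,t)=1$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:recognise} there is $i\in I_C$ with $\partial_i\rho^\beta_C\ne0$ and $G_i\ne0$. Parametrise the $i$-line through $\beta$ by $z=x_i-\beta_i$, and write $M_z$, $N_z$, $\PP^z$, $\rho^z$ and $H_U(z)$ accordingly. Suppose that $\dtv^\beta(s,t)<1$.

We use the following observation twice. Let $U\subseteq C$, and suppose that the rank of $H_U(z_*)$ equals the rank of $H_U(z)$ over the field $\R(z)$. This holds for all but finitely many $z_*$. Let $\eta_*$ be supported in $U$, with $\PP^{z_*}_{\eta_*}=0$. By Cramer's rule, applied to a maximal minor that is nonzero at $z_*$, there is a vector $\eta(z)$ of polynomials in the left kernel of $H_U(z)$ with $\eta(z_*)=\eta_*$. By Proposition~\ref{prop:known}(a), $\eta(z)N_z\one=0$ for all $z$. We call $\eta(z)$ a \emph{lift} of $\eta_*$ in $U$.

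\emph{Step 1: the distance is less than one near $z=0$.}
Take $w,\mu_1,\mu_2$ from Proposition~\ref{prop:known}(b) at $z=0$. By saturation for (T5), the rank of $H_C(z)$ is maximal at $0$. So $\mu_1-\mu_2$ has a lift $\xi(z)$ in $C$, and
\[
\sup_E|\PP^z_{\mu_1}(E)-\PP^z_{\mu_2}(E)|\le\|\xi(0)-\xi(z)\|_1 .
\]
For small $|z|$ the right side is less than $\mu_1\one$, so $\PP^z_{\mu_1}$ and $\PP^z_{\mu_2}$ are not mutually singular. Since $w\cdot\PP^z_{\mu_1}\ll\PP^z_s$ and $w\cdot\PP^z_{\mu_2}\ll\PP^z_t$, we get $\dtv^z(s,t)<1$.

\emph{Step 2: a polynomial witness.}
For each such $z$, Proposition~\ref{prop:known}(b) gives a word $w$ and two nonzero trace equivalent subdistributions, supported in $U_1=\post(s,w)$ and $U_2=\post(t,w)$ respectively. Some pair $(U_1,U_2)$ occurs for infinitely many $z$. At one of these values we can lift the difference of the two subdistributions in $U_1\cup U_2$. Since $s$ and $t$ do not merge, $U_1$ and $U_2$ are disjoint. So the lift has the form
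\[
\eta(z)=\eta_1(z)-\eta_2(z),
\]
where $\eta_j$ is supported in $U_j$ and the polynomial $\eta_1(z)\one$ is nonzero. Let $e$ bound the degrees of the entries of $\eta$.

\emph{Step 3: a degree bound for all words.}
Write $\eta(z)N_z\cc_{q_i}=\sum_kz^kF_k$, where the $F_k$ are series. By \eqref{eq:resolvent},
\[
0=\eta(z)N_z\one=\eta(z)N\one+\sum_kz^{k+1}F_kG_i .
\]
For $k\ge e$ this gives $F_kG_i=0$, so $F_k=0$. Thus $\eta(z)M_z(v)\cc_{q_i}$ has degree less than $e$ for every word $v$.

Since $s$ and $t$ do not merge, $q_i$ cannot be reached along $v$ from both $U_1$ and $U_2$. So one of the two polynomials $\eta_j(z)M_z(v)\cc_{q_i}$ is zero, and hence both have degree less than $e$. Applying \eqref{eq:resolvent} again,
\[
\eta_1(z)N_z\one=\eta_1(z)N\one+z\,\big(\eta_1(z)N_z\cc_{q_i}\big)G_i .
\]
Therefore the signed measure $\lambda_z=\PP^z_{\eta_1(z)}$ is, on every cylinder, a polynomial in $z$ of degree at most $e$.

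\emph{Step 4: interpolation.}
Fix distinct points $z_0,\dots,z_e$ on the line. By Lagrange interpolation, each $\lambda_z$ is a linear combination of $\lambda_{z_0},\dots,\lambda_{z_e}$. This holds on cylinders and hence on all events. By Lemma~\ref{lem:ergodic} we obtain
\[
\lambda_z\ll\rho^z\qquad\text{and}\qquad\lambda_z\ll\rho^{z_0}+\dots+\rho^{z_e}.
\]
Because $\partial_i\rho^\beta_C\ne0$, some function $z\mapsto\rho^z(\Run(v))$ is rational and not constant, so it takes each value finitely often. We can thus choose $z$ on the line such that $\rho^z$ differs from every $\rho^{z_k}$ and $\eta_1(z)\one\ne0$. By Lemma~\ref{lem:ergodic}, $\rho^z$ and $\sum_k\rho^{z_k}$ are mutually singular. So $\lambda_z=0$, contradicting $\lambda_z(L^\omega)=\eta_1(z)\one\ne0$.
\end{proof}

\section{The Distance One Problems}\label{sec:one}

To combine the two cases, we first reduce arbitrary initial distributions to states in components.

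\begin{lemma}\label{lem:bottom}
Let $x\in\X$. Then $\dtv^x(\mu,\nu)<1$ if and only if there are a word $w$ and states $s\in\post(\mu,w)$ and $t\in\post(\nu,w)$, each lying in a component, with $\dtv^x(s,t)<1$.
\end{lemma}
\begin{proof}
The condition is sufficient because $w\cdot\PP^x_s\ll\PP^x_\mu$ and $w\cdot\PP^x_t\ll\PP^x_\nu$. Suppose that it fails. Let $B$ be the union of the components, and put
\[
P_k=\sum_{|w|=k}\ \sum_{s\in B}(\mu M_x(w))(s)\,\big(w\cdot\PP^x_s\big)\le\PP^x_\mu .
\]
Define $Q_k\le\PP^x_\nu$ in the same way. Each nonzero summand of $P_k$ is singular to each nonzero summand of $Q_k$, so $P_k$ and $Q_k$ are mutually singular. Their masses tend to one, since $B$ is reached almost surely. Hence $\dtv^x(\mu,\nu)=1$.
\end{proof}

\begin{proposition}\label{prop:char}
Let $C,C'$ be components, $s\in C$ and $t\in C'$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\dtv^\beta(s,t)<1$;
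\item[(ii)] $s$ and $t$ merge, or both $C$ and $C'$ are rigid and $\dtv^x(s,t)<1$ for some $x\in\X$;
\item[(iii)] $\dtv^x(s,t)<1$ for all $x\in\X$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume (i). By Lemma~\ref{lem:ergodic}, $\rho^\beta_C=\rho^\beta_{C'}$. If both components are rigid, then (ii) holds. Otherwise, say that $C$ is not rigid. By Proposition~\ref{prop:recognise}(b), $\rho^x_C$ varies along the $i$-line through $\beta$ for some $i\in I_C$. If $C'\ne C$, then $\rho^x_{C'}$ is constant on this line. The test (T3) for $C,C'$ would then hold somewhere on the line but fail at $\beta$, contrary to saturation. So $C'=C$, and $s$ and $t$ merge by Proposition~\ref{prop:nonrigid}.

Assume (ii). If $u\in\post(s,w)\cap\post(t,w)$, then for every $x\in\X$ the measure $w\cdot\PP^x_u$ is absolutely continuous with respect to both $\PP^x_s$ and $\PP^x_t$. This gives (iii). In the rigid case, (iii) follows from Proposition~\ref{prop:rigid}. Finally, (iii) implies (i) because $\beta\in\X$.
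\end{proof}

\begin{theorem}\label{thm:main}
Given an MDP and initial distributions $\mu_0,\nu_0$, one can compute in deterministic polynomial time a fully mixed memoryless strategy $\beta$ with the following properties.
\begin{enumerate}
\item For all distributions $\mu,\nu$: if $\dtv(\mu,\nu)=1$ under some fully mixed memoryless strategy, or more generally at some point of $\X$, then $\dtv(\mu,\nu)=1$ under $\beta$.
\item The same holds for $\dpb(s,t)=1$, for all states $s,t$.
\item If some memoryless strategy makes $\mu_0$ and $\nu_0$ trace inequivalent, then so does $\beta$. The same holds for every pair of states.
\item For all states $s,t$: if $s\not\sim t$ under some memoryless strategy, then $s\not\sim t$ under $\beta$.
\end{enumerate}
The probabilities used by $\beta$ have a common denominator in $O(|S|^4|\A|^2)$, whatever the transition probabilities of the MDP.
\end{theorem}
\begin{proof}
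Take the output of Algorithm 1. Its probabilities have the denominator $g|\A|=O(n^4|\A|^2)$.

For item 1, suppose that $\dtv^\beta(\mu,\nu)<1$, and take $w,s,t$ from Lemma~\ref{lem:bottom}. By Proposition~\ref{prop:char}, $\dtv^x(s,t)<1$ for every $x\in\X$. By Lemma~\ref{lem:bottom} again, $\dtv^x(\mu,\nu)<1$ for every $x\in\X$.

Items 3 and 4 are Proposition~\ref{prop:ineq}. For item 2 we argue as Kiefer and Tang do in their upper bound for $\PBone$. All points $x\in\X$ have the same graph, and ${\sim_\beta}\subseteq{\sim_x}$. So the paths of Proposition~\ref{prop:known}(c) that show $\dpb(s,t)<1$ at $\beta$ also show it at $x$.
\end{proof}

\begin{corollary}\label{cor:mdp}\leavevmode
\begin{enumerate}
\item[(a)] If the support of the strategy is prescribed as part of the input, then $\TVone$ and $\PBone$ are in {\sf P}, and witnesses are computable in polynomial time.
\item[(b)] The same holds without a prescribed support if, in each state, all actions have the same set of possible successors.
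\item[(c)] In general, $\TVone$ is {\sf NP}-complete. It is solvable in deterministic time $2^k$ times a polynomial, where $k$ is the sum of $|\A(s)|$ over the states with more than one action.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), delete the actions outside the support, compute $\beta$, and apply Proposition~\ref{prop:known}(b) or (c) to the induced LMC. In (b), every strategy lies in $\X$. For (c), guess the support, or enumerate all supports, and use (a). Hardness is \cite[Theorem~15]{KT20}.
\end{proof}

Kiefer and Tang remark that carrying their upper bounds over to interval Markov chains needs further work. Such a chain specifies a closed interval with rational endpoints for each entry of $\tau$. Its \emph{instances} are the LMCs on the same labelled states that respect the intervals. It has a \emph{fixed graph} if each interval either is $[0,0]$ or has a positive lower endpoint.

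\begin{corollary}\label{cor:imc}
Given an interval Markov chain with a fixed graph and distributions $\mu,\nu$, one can decide in polynomial time whether some instance has $\dtv(\mu,\nu)=1$, and compute such an instance if there is one.
\end{corollary}
\begin{proof}
The permitted rows at a state $s$ form a polytope $P_s$. If some $P_s$ is empty, there is no instance. Otherwise, compute at most $n$ vertices of $P_s$ that span its affine hull. To do so, start with one vertex, and repeatedly maximise and minimise over $P_s$ the linear forms that define the affine hull of the vertices found so far. This takes polynomial time by linear programming.

Use these vertices as the actions of $s$. Every strategy of the resulting MDP induces an instance, and every instance is $\tau_x$ for some $x\in\X$. By item 1 of Theorem~\ref{thm:main}, it suffices to check the instance induced by $\beta$.
\end{proof}

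\section{Conclusions}\label{sec:concl}

Once the support of a memoryless strategy is fixed, making two labelled MDPs almost surely distinguishable takes only polynomial time, just as making them inequivalent does. One strategy, found by local search on a grid with polynomially many values per coordinate, serves both purposes, for traces and for bisimilarity. The reason is the dichotomy between rigid components, where the probabilities have no influence on singularity, and the other components, where suitable probabilities separate all states that do not merge.

The proofs use the fact that each coordinate affects a single row of the transition matrix. They do not cover parametric Markov chains in which several states share a parameter. They also give no bound on how long an observer must watch the system under $\beta$. Finding a strategy that makes this time small is a natural next question.

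\appendix

\section{Proofs of Section~\ref{sec:search}}\label{app:tests}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Fix a line with parameter $z$. The entries of $M_z(w)$ are polynomials of degree at most $|w|$.

\emph{Tests (T1) and (T5).} Both can be evaluated by Proposition~\ref{prop:known}(a). A test (T1) holds if and only if one of the polynomials $\eta M_z(w)\one$ with $|w|<n$ is nonzero at $z$. A test (T5) holds if and only if one of the $k\times k$ minors of $H_C(z)$ is nonzero at $z$. All these polynomials have degree at most $n^2$. If a test holds somewhere, then one of its polynomials is not identically zero, and the test can fail only at the roots of that polynomial.

\emph{Tests (T3) and (T4).} By the Markov chain tree theorem, $\pi^x_C(s)$ is proportional to the principal minor of $\Id-\tau_x$ on $C\setminus\{s\}$. These minors are positive on $\X$. They have degree at most one in each coordinate, because each coordinate occurs in only one row. Let $Z_C$ be their sum. Then
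\[
\rho^x_C(\Run(w))=p_{C,w}(x)/Z_C(x),
\]
where $p_{C,w}$ has degree at most $|w|+1$ in each coordinate.

A test (T3) asks whether $(\pi^x_C-\pi^x_{C'})M_x(w)\one\ne0$ for some $w$. By Proposition~\ref{prop:known}(a), this can be decided in polynomial time, and words of length less than $n$ suffice. The relevant polynomials are $p_{C,w}Z_{C'}-p_{C',w}Z_C$, of degree at most $n+1$ in $z$.

For (T4), the product rule gives
\[
\partial_i\rho^x_C(\Run(w))=(\pi^x_C,\ \partial_i\pi^x_C)\,A(w)\begin{pmatrix}\mathbf 0\\ \one\end{pmatrix},
\qquad
A(a)=\begin{pmatrix}M_x(a)&\partial_iM_x(a)\\0&M_x(a)\end{pmatrix}.
\]
Here $\partial_i\pi^x_C$ is the unique vector $\xi$ supported in $C$ with $\xi(\Id-\tau_x)=\pi^x_C(q_i)d_i$ and $\xi\one=0$. So the test can be evaluated in polynomial time, and words of length less than $2n$ suffice. The relevant polynomials are $(\partial_ip_{C,w})Z_C-p_{C,w}\partial_iZ_C$, of degree at most $2n+1\le3n^2$ in $z$.

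\emph{Tests (T2) and part (c).} These tests are evaluated by partition refinement. To analyse them on the line, run the refinement symbolically, starting with the partition by labels. In each round, separate two states $s,t$ of a block if, for some current block $E$, the affine function $z\mapsto\sum_{u\in E}(\tau_z(s,u)-\tau_z(t,u))$ is not identically zero. Record one such function for each pair so separated.

The final equivalence $\approx$ is a bisimulation at every point of the line. At most $n^2$ functions are recorded, and each has at most one root. At any other $z$, ordinary partition refinement passes through the same partitions, so ${\sim_z}={\approx}$. This proves (c). The test $s\not\sim_zt$ fails everywhere if $s\approx t$, and at no more than $n^2$ points otherwise.
\end{proof}

\section{Proofs of Section~\ref{sec:rigid}}\label{app:recognise}

The proof of Proposition~\ref{prop:recognise} needs a way to extract the stationary part of a series. Define the linear operator $\sigma$ by $(\sigma f)(w)=\sum_{a\in L}f(aw)$. Directly from the definitions,
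\begin{equation}\label{eq:shift}
\sigma(fg)=(\sigma f)g+f(\varepsilon)\,\sigma g,
\qquad
\sigma(\eta N_x)=\eta\tau_xN_x ,
\end{equation}
where $\sigma$ acts on a row of series entry by entry. The operator $\sigma$ preserves rationality. By the Cayley--Hamilton theorem, every rational series is annihilated by a nonzero polynomial in $\sigma$.

Call $f$ \emph{stationary} if $\sigma f=f$. Call $f$ \emph{transient} if $\chi(\sigma)f=0$ for some polynomial $\chi$ with $\chi(1)\ne0$. The transient series form a $\sigma$-invariant vector space $\T$. It contains the real constants, and it contains no nonzero stationary series. If $\chi(\sigma)f\in\T$ and $\chi(1)\ne0$, then $f\in\T$. We write $f\equiv f'$ for $f-f'\in\T$. By \eqref{eq:shift} and induction on the degree of $\chi$,
\begin{equation}\label{eq:commute}
\chi(\sigma)(fg)\equiv(\chi(\sigma)f)\,g
\qquad\text{for every series $f$, every $g\in\T$ and every polynomial $\chi$.}
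\end{equation}
Applying this with a polynomial that witnesses $f\in\T$ shows that $\T$ is closed under products.

\begin{lemma}\label{lem:star}
Let $f$ be stationary and $g\in\T$. There is a unique stationary series $f\star g$ with $f\star g\equiv fg$. It is given by
\[
f\star g=fg+f(\varepsilon)\,\hat g,
\]
where $\hat g$ is a linear combination of the series $\sigma^kg$ that does not depend on $f$. The operation $\star$ is bilinear, and $(f\star g)\star g'=f\star(gg')$ for $g'\in\T$.
\end{lemma}
\begin{proof}
The span of the $\sigma^kg$ has finite dimension, and $\sigma$ does not have the eigenvalue $1$ on it. So it contains a series $\hat g$ with $\hat g-\sigma\hat g=\sigma g$. By \eqref{eq:shift}, $fg+f(\varepsilon)\hat g$ is stationary. Uniqueness holds because a series that is both stationary and transient is zero. The remaining claims follow from uniqueness and the closure of $\T$ under products.
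\end{proof}

In particular, $f\star g=fg$ if $f(\varepsilon)=0$, and $f\star g$ is rational if $f$ and $g$ are.

\begin{proof}[Proof of Proposition~\ref{prop:recognise}]
Restrict all vectors and matrices to $C$, and all indices to $I_C$. Since no edge leaves $C$, this changes none of the series $G_i$ and $T_{ij}$. Write $\pi_x=\pi^x_C$, and identify $\rho^x_C$ with the series $\pi_xN_x\one$.

\emph{Step 1: the Taylor expansion.}
The space $\{\eta:\eta\one=0\}$ is invariant under $\tau_\beta$. By irreducibility it contains no nonzero fixed vector. By \eqref{eq:shift}, the entries of $\eta N$ are therefore transient whenever $\eta\one=0$. Since $\sigma r_i=d_iN$, the entries of $r_i$ are transient, and so are $G_i$ and $T_{ij}$.

The entries of $Y_x=\pi_xN_x$ are stationary. For $x=\beta+h\in\X$, equation \eqref{eq:resolvent} gives $Y_x=\pi_xN+\sum_ih_iY_x(q_i)r_i$. Moreover $\pi_xN\equiv\pi_\beta N$ entry by entry. Hence
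\[
Y_x=Y_\beta+\sum_ih_i\,Y_x(q_i)\star r_i ,
\]
because the two sides are stationary and congruent. Put $V_i=Y_\beta(q_i)$, so that $V_i(\varepsilon)=\pi_\beta(q_i)>0$. Each coefficient of $f\star g$ is a linear function of finitely many coefficients of $f$. We may therefore iterate the last equation to obtain the Taylor expansion at $h=0$, word by word:
\begin{equation}\label{eq:taylor}
\rho^{\beta+h}_C=\rho^\beta_C+\sum_{k\ge1}\ \sum_{i_1,\dots,i_k}h_{i_1}\cdots h_{i_k}\,V_{i_1}\star\big(T_{i_1i_2}\cdots T_{i_{k-1}i_k}G_{i_k}\big).
\end{equation}
In particular $\partial_i\rho^\beta_C=V_i\star G_i$, which proves (a).

By Lemma~\ref{lem:active}(b), only active indices contribute to \eqref{eq:taylor}. All indices in the rest of the proof are active.

\emph{Step 2: the terms of order at most three.}
Assume the hypothesis of (b). By saturation for (T4), $\partial_j\rho^x_C$ vanishes on the $i$-line through $\beta$, for all $i$ and $j$. So the coefficient of $h_i^kh_j$ in \eqref{eq:taylor} is zero for all $k\ge0$.

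The coefficient of $h_j$ gives $V_j\star G_j=0$. Any stationary $f$ can be written as $cV_j+f_0$, with $c\in\R$ and $f_0$ stationary with $f_0(\varepsilon)=0$. Then $f\star G_j=f_0G_j$. Since $G_j\ne0$,
\begin{equation}\label{eq:kernel}
f\star G_j=0\quad\Longleftrightarrow\quad f\in\R V_j .
\end{equation}
Using the same decomposition, write
\[
V_i\star T_{ij}=c_{ij}V_j+W_{ij},
\]
where $W_{ij}$ is stationary and rational, and has constant term zero. We shall show that all $W_{ij}$ are zero.

The coefficient of $h_i^2$ is $W_{ii}G_i$, so $W_{ii}=0$. Let $i\ne j$. The coefficient of $h_ih_j$ gives
\begin{equation}\label{eq:second}
W_{ij}G_j+W_{ji}G_i=0 .
\end{equation}
The sequences $(i,i,j)$, $(i,j,i)$ and $(j,i,i)$ contribute to the coefficient of $h_i^2h_j$ the respective terms
\[
c_{ii}W_{ij}G_j,\qquad (c_{ij}W_{ji}+W_{ij}T_{ji})G_i,\qquad W_{ji}T_{ii}G_i .
\]
Their sum is zero. Substituting \eqref{eq:second} into the first term and cancelling $G_i$ yields the first equation below. Exchanging $i$ and $j$ yields the second.
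\begin{equation}\label{eq:third}
\begin{aligned}
W_{ji}(T_{ii}+\gamma)+W_{ij}T_{ji}&=0,&\qquad\gamma&=c_{ij}-c_{ii},\\
W_{ij}(T_{jj}+\gamma')+W_{ji}T_{ij}&=0,&\gamma'&=c_{ji}-c_{jj}.
\end{aligned}
\end{equation}

\emph{Step 3: cancelling a common factor.}
Suppose that $W_{ij}$ and $W_{ji}$ are not both zero. By \eqref{eq:second}, both are nonzero. We use the usual division argument for noncommutative series; cf.~\cite{Coh85}. Let $u$ be a shortest word on which at least one of the two is nonzero. By symmetry, assume $W_{ji}(u)\ne0$. Both series vanish on all proper prefixes of $u$, so \eqref{eq:second} gives
\[
(u^{-1}W_{ij})G_j+(u^{-1}W_{ji})G_i=0 .
\]
The series $u^{-1}W_{ji}$ is invertible. Hence the rational series $\theta=-(u^{-1}W_{ji})^{-1}(u^{-1}W_{ij})$ satisfies $G_i=\theta G_j$. Substituting this into \eqref{eq:second} and cancelling $G_j$ gives $W_{ij}=-W_{ji}\theta$. We can now cancel $W_{ji}$ in \eqref{eq:third}. Altogether,
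\begin{equation}\label{eq:theta}
\theta G_j=G_i,\qquad\theta T_{ji}=T_{ii}+\gamma,\qquad T_{ij}=\theta(T_{jj}+\gamma').
\end{equation}

Suppose first that $\theta\in\T$. Then $(V_i\star\theta)\star G_j=V_i\star G_i=0$, so $V_i\star\theta\in\R V_j$ by \eqref{eq:kernel}. Since $W_{jj}=0$, it follows that
\[
V_i\star T_{ij}=(V_i\star\theta)\star(T_{jj}+\gamma')\in\R V_j .
\]
Thus $W_{ij}=0$, a contradiction.

Suppose instead that $\theta\notin\T$. The minimal polynomial in $\sigma$ that annihilates $\theta$ then has the root $1$, so it can be written as $(\sigma-1)\chi(\sigma)$. The series $f=\chi(\sigma)\theta$ is stationary, and it is nonzero by minimality. By \eqref{eq:theta}, both $\theta G_j$ and $\theta T_{ji}$ are transient. By \eqref{eq:commute}, so are $fG_j$ and $fT_{ji}$. This means that
\[
f\star G_j=0\qquad\text{and}\qquad f\star T_{ji}=0 .
\]
By \eqref{eq:kernel}, $f$ is a nonzero multiple of $V_j$. So $V_j\star T_{ji}=0$ and $W_{ji}=0$, again a contradiction.

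\emph{Step 4: the terms of higher order.}
We have shown that $V_i\star T_{ij}=c_{ij}V_j$ for all active $i,j$. So each term of the sum in \eqref{eq:taylor} is a multiple of $V_{i_k}\star G_{i_k}=0$. For every word $w$, the rational function $x\mapsto\rho^x_C(\Run(w))$ thus has a constant Taylor series at $\beta$. It is therefore constant on $\X$, and $C$ is rigid.
\end{proof}

\end{document}
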